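\documentclass[final,onefignum,onetabnum,onealgnum]{siamart251216}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{theorem}{section}

\title{High-order proximal point methods for monotone inclusions: non-Euclidean norms work up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which norms the high-order proximal point method solves every maximally monotone inclusion that has a unique solution.
We prove that in dimension at most three, every smooth and strictly convex norm does.
In dimension at least four, among the $\ell_p$-norms and the $C^\infty$ norms with $C^\infty$ dual, only the Euclidean ones do.
For each of the others, and for every order and penalty parameter, we construct a firmly nonexpansive operator with a unique zero whose iterates escape to infinity at linear speed.
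The same classification holds for the high-order augmented Lagrangian method for strongly monotone problems, with the number of constraints as the dimension.
\end{abstract}

\begin{keywords}
high-order proximal point method, monotone inclusion, duality map, augmented Lagrangian method, expansive motion
\end{keywords}

\begin{AMS}
47H05, 47J25, 46C15, 65K15
\end{AMS}

\section{Introduction}
\label{Sec:Introduction}
This paper studies how the convergence of the high-order proximal point method depends on the norm.
Let $V$ be a finite-dimensional space with a smooth and strictly convex norm, and let $A\colon V\rightrightarrows V^*$ be maximally monotone.
Our model problem is the inclusion
\begin{equation}
\label{model}
0\in Au.
\end{equation}
Given $r>1$ and $\epsilon>0$, the method reads
\begin{equation}
\label{PPM}
0\in Au^{(n+1)}+\epsilon J_r(u^{(n+1)}-u^{(n)}),\quad n\geq0,
\end{equation}
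where $J_r$ is the derivative of $\frac1r\|\cdot\|^r$.

For a Euclidean norm, that is, one induced by an inner product, \eqref{PPM} converges whenever \eqref{model} is solvable; see~\cite{Rockafellar} for $r=2$ and~\cite{Luque}, \cite[Theorem~4.3]{LaudePatrinos} in general.
Other norms are nevertheless attractive.
The $\ell_r$-norm makes the penalty in the associated augmented Lagrangian method separable~\cite{OBLP}, and a weighted version is used for Darcy--Forchheimer flow in~\cite{LeePark}.

In such norms, the known convergence results require more than monotonicity.
If $A$ is a subdifferential, the objective serves as a merit function~\cite{OBLP}.
Lee and Park~\cite[Theorem~7.1]{LeePark} give convergence rates in an arbitrary smooth and strictly convex norm when $A$ is uniformly monotone.
The work closest to ours is that of Laude and Patrinos~\cite[Theorem~4.18]{LaudePatrinos}, who show for general $A$ that every cluster point of the iterates solves~\eqref{model}.
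This settles the coercive case, but it does not say whether a cluster point exists in general.

We ask for which norms the uniform monotonicity in~\cite{LeePark} can be weakened to the uniqueness of the solution.
The answer depends on the dimension.
If $\dim V\leq3$, it can be weakened in every norm (\cref{Thm:convergence}).
If $\dim V\geq4$, it cannot be weakened in any $\ell_p$-norm with $p\neq2$, nor in any non-Euclidean norm that is $C^\infty$ together with its dual (\cref{Thm:divergence}).
In each of these norms, the iterates can escape at linear speed with residuals bounded away from zero, even though $A$ is Lipschitz continuous and equals the identity near its only zero.

Both results come from one observation.
Along a divergent sequence, the residual keeps moving on a sphere of $V^*$, and the steps are normal to that sphere.
Monotonicity then says that the residual is, approximately, an infinitesimal motion of the path of the iterates that preserves its length and shortens none of its chords.
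Such expansive motions are familiar in discrete geometry~\cite{CDR}.
A closed convex plane curve has only the rigid ones, as in Cauchy's arm lemma, whereas a nonplanar closed curve can be stretched~\cite{Sallee}.
We prove the versions of these two facts that we need.
An escaping sequence uses three dimensions to oscillate and a fourth to drift.

\Cref{Sec:Preliminaries} fixes the notation.
\Cref{Sec:Convergence} treats dimensions up to three.
In \cref{Sec:Orbits}, we construct monotone periodic orbits, and in \cref{Sec:Divergence} we deform them into escaping sequences.
\Cref{Sec:ALM} transfers the classification to the augmented Lagrangian method, and \cref{Sec:Conclusion} lists what remains open.

\section{Preliminaries}
\label{Sec:Preliminaries}
We write $(\cdot,\cdot)$ for the duality pairing, $\|\cdot\|_*$ for the dual norm, and $r^*=r/(r-1)$.
As in~\cite{LeePark}, the norm is always strictly convex and differentiable away from the origin, so the same is true of the dual norm.
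The derivative $j_*\colon V^*\setminus\{0\}\to V$ of the dual norm is continuous, odd, and positively homogeneous of degree zero.
It satisfies $\|j_*(\xi)\|=1$ and $(\xi,j_*(\xi))=\|\xi\|_*$, and we set $j_*(0)=0$.

Since $J_r$ is continuous, coercive, and strictly monotone, each step of~\eqref{PPM} has exactly one solution.
In terms of the residuals $\xi^{(n)}=-J_r(u^{(n)}-u^{(n-1)})$, the iteration is equivalent to
\begin{equation}
\label{residual}
\epsilon\xi^{(n)}\in Au^{(n)},\quad
u^{(n)}=u^{(n-1)}-\|\xi^{(n)}\|_*^{r^*-1}j_*(\xi^{(n)}),\quad n\geq1.
\end{equation}

We call the norm \emph{regular} in either of two cases: the norm and its dual are $C^\infty$ away from the origin, or $V$ is isometric to $\ell_p^d$ with $1<p<\infty$.
In the first case, $J_2$ is a diffeomorphism away from the origin, so the Hessian $H(\xi)=j_*'(\xi)$ is positive semidefinite with kernel $\mathbb R\xi$.
The second case includes weighted $\ell_p$-norms.

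The letters $c$ and $C$ denote positive constants that may change from line to line.
When $s<t$ are understood, we write $\Delta f=f(t)-f(s)$.

The following dichotomy is essentially contained in~\cite{LaudePatrinos}.
We give the short proof.

\begin{lemma}
\label{Lem:dichotomy}
Suppose that $Z=A^{-1}(0)$ is nonempty and bounded.
Then $0$ is an interior point of $\operatorname{conv}\operatorname{ran}A$, and $\|\xi^{(n)}\|_*$ decreases to some $\rho\geq0$.
If $\rho=0$, then $\operatorname{dist}(u^{(n)},Z)\to0$.
If $\rho>0$, then $\xi^{(n+1)}-\xi^{(n)}\to0$ and $\|u^{(n)}\|\to\infty$.
\end{lemma}
\begin{proof}
Fix $u\in Z$.
If some $y\neq0$ satisfied $(\chi,y)\leq0$ for all $\chi\in\operatorname{ran}A$, then maximality would give $u+ty\in Z$ for all $t\geq0$.
Hence there is no such $y$, which proves the first claim.
By monotonicity and~\eqref{residual},
\begin{equation}
\label{decrease}
\|\xi^{(n+1)}\|_*\leq(\xi^{(n)},j_*(\xi^{(n+1)}))\leq\|\xi^{(n)}\|_*.
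\end{equation}

Let $\rho=0$.
If a subsequence of the iterates tended to infinity, a limit of its directions would be a vector $y$ as above.
So the iterates are bounded, and their cluster points lie in $Z$ because the graph of $A$ is closed.

Let $\rho>0$.
Then \eqref{decrease} and the strict convexity of the dual norm give $\xi^{(n+1)}-\xi^{(n)}\to0$.
If $u^{(n)}\to x$ and $\xi^{(n)}\to\xi$ along a subsequence, then $u^{(n+k)}\to x-k\rho^{r^*-1}j_*(\xi)$ and $\xi^{(n+k)}\to\xi$ for each fixed $k$.
For large $k$, this contradicts $(\xi^{(n+k)},u^{(n+k)}-u)\geq0$.
\end{proof}

\section{Convergence in dimension at most three}
\label{Sec:Convergence}
In this section, we rule out the case $\rho>0$ of \cref{Lem:dichotomy} when $\dim V\leq3$.
The main point is that a residual confined to a plane section of the dual sphere can circulate there in only one way.

Let $\gamma\colon\mathbb R\to\mathbb R^2$ be the counterclockwise arc length parametrization of a closed, strictly convex $C^1$ curve in the Euclidean plane, and let $\nu$ be its outer unit normal.
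We consider continuous functions $s_k\colon[0,1]\to\mathbb R$ and numbers $\delta_k\to0$ such that
\begin{equation}
\label{almost_monotone}
\big(\gamma(s_k(t'))-\gamma(s_k(t))\big)\cdot\int_t^{t'}\nu(s_k)\leq\delta_k(t'-t),\quad0\leq t<t'\leq1.
\end{equation}
This condition is preserved when $s_k$ is restricted to a subinterval and rescaled to $[0,1]$.

\begin{lemma}
\label{Lem:arc}
Assume~\eqref{almost_monotone}, and suppose that all $s_k$ take values in a compact interval $I$ on which $\nu$ turns by less than $\pi/4$.
Then a subsequence converges locally uniformly on $[0,1)$ to a function $s$ that satisfies
\begin{equation}
\label{extrapolation}
\frac{s(t)-s(t_1)}{s(t_1)-s(t_0)}\geq\frac{t-t_1}{t_1-t_0}
\quad\text{if }0\leq t_0<t_1<t<1\text{ and }s(t_1)\neq s(t_0).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that equicontinuity fails.
Then, along a subsequence, there are $t_k,t_k'\to t_*<1$ and $b>0$ with $|s_k(t_k)-s_k(t_k')|\geq2b$.
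Put $Y_k(t)=\int_{t_*}^t\nu(s_k)$, so that $(t-t_*)/2\leq|Y_k(t)|\leq t-t_*$ for $t>t_*$.
Fix $\tau>0$ and let $t\in[t_*+\tau,1]$.
One of the values $s_k(t_k)$ and $s_k(t_k')$, call it $a$, satisfies $|s_k(t)-a|\geq b$.
Strict convexity and~\eqref{almost_monotone} give, uniformly in $t$,
\begin{equation*}
\big(\gamma(s_k(t))-\gamma(a)\big)\cdot Y_k'(t)\geq c,\quad
\big(\gamma(s_k(t))-\gamma(a)\big)\cdot Y_k(t)\leq o(1),
\end{equation*}
where $c$ does not depend on $\tau$.
For large $k$, the angle between $Y_k$ and $Y_k'$ is therefore bounded below independently of $\tau$.
It is also less than $\pi/4$, so its sign is constant.
Hence the direction of $Y_k$ turns by at least $c\log((1-t_*)/\tau)$.
This is impossible for small $\tau$, since that direction stays in $\nu(I)$.

By the Arzel\`a--Ascoli theorem, we obtain a limit $s$ that satisfies~\eqref{almost_monotone} with right-hand side zero.
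Let $t<t'$ and $s(t)<s(t')$, and let $l$ be the affine interpolant of $s$ at $t$ and $t'$.
We claim that $s\leq l$ on $[t,t']$.
Otherwise, after passing to a component of $\{s>l\}$, we may assume that $s>l$ on $(t,t')$.
The function $\kappa(\sigma)=(\gamma(s(t'))-\gamma(s(t)))\cdot\nu(\sigma)$ is strictly increasing on $I$.
Moreover, $\int_t^{t'}\kappa(l)=0$, because the integral of $\nu$ over an arc is perpendicular to its chord.
Thus $\int_t^{t'}\kappa(s)>0$, a contradiction.

Now let $s(t_1)>s(t_0)$.
Whenever $t>t_1$ and $s(t)>s(t_0)$, the claim on $[t_0,t]$ gives~\eqref{extrapolation}, and in particular $s(t)>s(t_1)$.
By continuity, this covers all $t>t_1$.
The case $s(t_1)<s(t_0)$ is symmetric.
\end{proof}

\begin{lemma}
\label{Lem:equidistribution}
Assume~\eqref{almost_monotone}, and suppose that $|\int_t^{t'}\nu(s_k)|\leq\delta_k$ for all $t<t'$.
Let $f$ be a continuous function with the period of $\gamma$ and with mean value $\bar f$.
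Then $\int_0^1f(s_k)\to\bar f$.
\end{lemma}
\begin{proof}
Fix $a>0$ so small that $\nu$ turns by less than $\pi/4$ on intervals of length $7a$.
For each $k$, let $T_0=0$, and let $T_i$ be the first time after $T_{i-1}$ at which $s_k(T_i)-s_k(T_{i-1})=\sigma_ia$ with $\sigma_i=\pm1$.
This defines finitely many \emph{moves}, of durations $\ell_i=T_i-T_{i-1}$.
By assumption, each $\ell_i$ and the time left after the last move are at most $2\delta_k$.
We claim that, uniformly in $i$ as $k\to\infty$,
\begin{equation}
\label{moves}
|\sigma_i\ell_i-\sigma_{i+1}\ell_{i+1}|\leq2(\ell_i-\ell_{i+2})+o(1)(\ell_i+\ell_{i+1}+\ell_{i+2}).
\end{equation}

To see this, choose any three consecutive moves for each $k$, and rescale them to $[0,1]$.
After shifting by periods of $\gamma$ and passing to a subsequence, \cref{Lem:arc} applies, the signs $\sigma_1,\sigma_2,\sigma_3$ are constant, and the durations tend to limits $\ell_1,\ell_2,\ell_3$.
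Equicontinuity gives $\ell_1>0$, and \eqref{extrapolation} gives $\ell_2\leq\ell_1$.
If $\ell_3>0$, then \eqref{extrapolation} also gives $\sigma_2=\sigma_1$ and $\ell_3\leq\ell_2$.
Whether or not $\ell_3=0$, we obtain $|\sigma_1\ell_1-\sigma_2\ell_2|\leq2(\ell_1-\ell_3)$, which proves~\eqref{moves}.

Summing~\eqref{moves} shows that $\sum_i|\sigma_i\ell_i-\sigma_{i+1}\ell_{i+1}|\to0$.
Let $\Psi$ be a primitive of $f-\bar f$, which is bounded, and let $\omega_f$ be the modulus of continuity of $f$.
Then
\begin{equation*}
\left|\int_{T_{i-1}}^{T_i}(f(s_k)-\bar f)-\frac{\sigma_i\ell_i}{a}\big(\Psi(s_k(T_i))-\Psi(s_k(T_{i-1}))\big)\right|\leq\omega_f(2a)\ell_i.
\end{equation*}
Summation by parts yields $\limsup_k|\int_0^1f(s_k)-\bar f|\leq\omega_f(2a)$, and we let $a\to0$.
\end{proof}

We combine \cref{Lem:equidistribution} with Minkowski's inequality for mixed areas~\cite[Section~7.2]{Schneider}.
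Let $D$ be the region enclosed by $\gamma$, and let $h_D$ be its support function.
Applied to $D$ and $-D$, the inequality states that
\begin{equation}
\label{Minkowski}
\oint h_{-D}(\nu)\,ds\geq2|D|=\oint h_D(\nu)\,ds.
\end{equation}

\begin{theorem}
\label{Thm:convergence}
In~\eqref{model}, suppose that $\dim V\leq3$ and that $Z=A^{-1}(0)$ is nonempty and bounded.
Then, for all $r>1$, $\epsilon>0$, and $u^{(0)}\in V$, we have $\xi^{(n)}\to0$ and $\operatorname{dist}(u^{(n)},Z)\to0$.
\end{theorem}
\begin{proof}
Suppose that $\rho>0$ in \cref{Lem:dichotomy}.
After replacing $A$ by $(\epsilon\rho)^{-1}A(\rho^{r^*-1}\,\cdot\,)$, we may assume that $\epsilon=\rho=1$.
Let $x(t)$ and $\xi(t)$ be the piecewise linear interpolants of $u^{(n)}$ and $\xi^{(n)}$.
The function $x$ is Lipschitz continuous, and $\xi'(t)\to0$.
Hence, as $t\to\infty$ and uniformly in $t'>t$,
\begin{equation}
\label{interpolant}
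x'(t)=-j_*(\xi(t))+o(1),\quad(\xi(t')-\xi(t),x(t')-x(t))\geq-o(1)(t'-t).
\end{equation}
The second estimate is immediate if $t'-t\leq2$, and otherwise follows by rounding $t$ and $t'$ to integers.

\emph{Step 1: Rescaling.}
Let $K$ be the closure of the union of $\{\xi^{(n)}\}$ and a ball about $0$ contained in $\operatorname{conv}\operatorname{ran}A$.
Its support function $h(v)=\max_{\chi\in K}(\chi,v)$ is comparable to $\|v\|$.
For each $\chi\in\operatorname{conv}\operatorname{ran}A$, monotonicity shows that $(\chi-\xi^{(n)},u^{(n)})$ is bounded above.
Since $K$ is compact and $\|x(t)\|\to\infty$, it follows that
\begin{equation}
\label{face}
h(x(t))-(\xi(t),x(t))=o(\|x(t)\|).
\end{equation}

For large $k$, let $t_k$ be the first time at which $h(x(t_k))=k$.
For a small $c>0$, a subsequence of $X_k(\tau)=x(t_k+k\tau)/k$ converges uniformly on $[-c,0]$ to a Lipschitz function $X$ with $1/2\leq h(X)\leq h(X(0))=1$.
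So there is $\tau_0\in(-c,0)$ at which $w=X'(\tau_0)$ and $b=(h\circ X)'(\tau_0)$ exist and $b\geq0$.
Choose $\kappa_k\to0$ so slowly that $\sup\|X_k-X\|=o(\kappa_k)$, and put $I_k=t_k+k[\tau_0,\tau_0+\kappa_k]$.
Then
\begin{equation}
\label{mean_velocity}
x(t')-x(t)=(t'-t)w+o(|I_k|)\quad\text{uniformly for }t,t'\in I_k.
\end{equation}

Let $\chi$ be a limit of points of $\xi(I_k)$ along a subsequence.
Then $\chi\in K$, so $h(X)-(\chi,X)\geq0$, with equality at $\tau_0$ by~\eqref{face}.
Differentiating gives $(\chi,w)=b$.
With $e=X(\tau_0)/h(X(\tau_0))$, the connected sets $\xi(I_k)$ therefore lie in shrinking neighborhoods of
\begin{equation*}
\Omega=\{\chi\in V^*:\|\chi\|_*=1,\ (\chi,e)=1,\ (\chi,w)=b\}.
\end{equation*}
If $\Omega$ is finite, a subsequence of these sets shrinks to a single point $\chi$.
Then $w=-j_*(\chi)$ and $b=-1$, a contradiction.
So $\Omega$ is infinite.
A line meets the dual sphere at most twice, and hence $\dim V=3$, $w=be$, and $\Omega$ is a full plane section of the dual sphere.

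\emph{Step 2: Direction of the drift.}
Choose dual coordinates on $V$ and $V^*$ in which $e=(0,0,1)$.
Write $\Omega=\{(\gamma(s),1)\}$ with $\gamma$ as above, and
\begin{equation*}
j_*(\gamma(s),1)=m(s)\,(\nu(s),f(s)),
\end{equation*}
where $m>0$ and $f$ are continuous.
There are continuous functions $s_k$ on $I_k$ with $\xi=(\gamma(s_k),1)+o(1)$.
Use $\int m(s_k)\,dt$ as a new time on $I_k$, and rescale it to $[0,1]$.
Then \eqref{interpolant} gives~\eqref{almost_monotone}.
The first two components of~\eqref{mean_velocity} give the other hypothesis of \cref{Lem:equidistribution}, and the third gives $\limsup_k\int_0^1f(s_k)\leq0$, since $b\geq0$.
We conclude that $\bar f\leq0$.

On the other hand, each point $(-\gamma(s'),-1)$ lies on the dual sphere and differs from $(\gamma(s),1)$.
Pairing both points with $(\nu(s),f(s))$ and maximizing over $s'$, we get
\begin{equation*}
h_{-D}(\nu(s))-f(s)<h_D(\nu(s))+f(s).
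\end{equation*}
By~\eqref{Minkowski}, $\bar f>0$.
This contradiction shows that $\rho=0$.
\end{proof}

\section{Monotone periodic orbits}
\label{Sec:Orbits}
In this section, $\dim V=4$ and the norm is regular and not Euclidean.
We construct a closed curve $\eta$ on the dual sphere, contained in a hyperplane, and a closed curve $y$ moving in the direction $-j_*(\eta)$, such that $(\Delta\eta,\Delta y)>0$.

\subsection{A local criterion for monotonicity}
In the $C^\infty$ case, let $\mathcal O$ be the set of linearly independent pairs $[\xi,\chi]$ in $V^*$.
In the $\ell_p$ case, let $\mathcal O$ be the set of pairs with $\xi_i\chi_j\neq\xi_j\chi_i$ for all $i\neq j$.
In both cases $\mathcal O$ is open.
A $C^1$ curve $\xi$ is \emph{generic} if $[\xi,\xi']\in\mathcal O$ everywhere.

\begin{lemma}
\label{Lem:regularity}
There are $\beta\in(0,1]$ and a continuous map $T\colon\mathcal O\to V$ with $\|T\|=1$, $(\xi,T[\xi,\chi])=0$, and $(\chi,T[\xi,\chi])>0$, such that the following hold:
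\begin{enumerate}[(a)]
\item Along a generic curve $\xi$, the function $v=j_*(\xi)$ is absolutely continuous, $v'=\|v'\|T[\xi,\xi']$, and $\|v'\|\geq c$.
\item On the dual unit sphere, $j_*$ is $\beta$-H\"older continuous and satisfies $\|j_*(\chi)-j_*(\xi)\|\leq\Lambda(\xi)\|\chi-\xi\|_*$ for a function $\Lambda$ with $\int_0^{2\pi}\Lambda(\xi(\theta))\,d\theta\leq C$ along generic curves.
\end{enumerate}
Here $c$ and $C$ are uniform over curves for which $[\xi,\xi']$ stays in a given compact subset of $\mathcal O$.
\end{lemma}
\begin{proof}
We take $T$ to be the direction of $H(\xi)\chi$.
The $C^\infty$ case is clear.
In the $\ell_p$ case, with $q=p^*$ and $\lambda=(\chi,j_*(\xi))/\|\xi\|_*$,
\begin{equation*}
(H(\xi)\chi)_i=(q-1)\|\xi\|_*^{1-q}|\xi_i|^{q-2}(\chi_i-\lambda\xi_i).
\end{equation*}
On $\mathcal O$, each of $\xi$ and $\chi-\lambda\xi$ has at most one zero coordinate.
Hence $(\chi,H(\xi)\chi)=(\chi-\lambda\xi,H(\xi)\chi)>0$, which settles the case $q>2$.

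Let $q<2$.
Where $\xi_i=0$ we have $\chi_i\neq0$, and $T$ extends continuously as $\operatorname{sign}\chi_i$ times the $i$th unit vector.
The coordinates of a generic curve have only simple zeros, uniformly on compact subsets of $\mathcal O$, so $|\xi_i|^{q-2}$ is integrable along it.
We take $\beta=q-1$ and $\Lambda(\xi)=C\sum_i|\xi_i|^{q-2}$.
\end{proof}

For $\xi,\chi\in V^*$, define the skew form $(\xi\wedge\chi)(v,w)=(\xi,v)(\chi,w)-(\chi,v)(\xi,w)$ on $V$.
A triple $[\xi,\chi,E]$, with $[\xi,\chi]\in\mathcal O$ and $E$ a skew form, is \emph{positive} if $E(j_*(\xi),T[\xi,\chi])>0$.

\begin{lemma}
\label{Lem:local}
Let $x\colon[s,t]\to V$ be a $C^1$ curve.
\begin{enumerate}[(a)]
\item If $W'=-R(x',\cdot)$ for an absolutely continuous curve $R$ of skew forms, then
\begin{equation*}
(\Delta W,\Delta x)=\int_s^tR'(\sigma)\big(x(\sigma)-x(s),x(t)-x(\sigma)\big)\,d\sigma.
\end{equation*}
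\item For every compact set $\mathcal K$ of positive triples, there are $\kappa,c>0$ with the following property.
Let $x'=-\omega j_*(\xi)$ with $\omega\geq\omega_0>0$, and let $E$ be a skew form.
If all triples $[\xi(\tau),\xi'(\tau),E]$, $s\leq\tau\leq t$, lie within $\kappa$ of one element of $\mathcal K$, then
\begin{equation*}
E\big(x(\sigma)-x(s),x(t)-x(\sigma)\big)\geq c\,\omega_0^2(\sigma-s)(t-\sigma)(t-s),\quad s\leq\sigma\leq t.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate the derivative of $R(\sigma)(x(\sigma)-x(s),\Delta x)$, a function that vanishes at both ends.
For (b), put $v=j_*(\xi)$.
If $\kappa$ is small, uniform continuity and \cref{Lem:regularity} give
\begin{equation*}
E(v(\tau_1),v(\tau_2))=\int_{\tau_1}^{\tau_2}E(v(\tau_1),v'(\tau))\,d\tau\geq c(\tau_2-\tau_1),\quad\tau_1<\tau_2.
\end{equation*}
Multiply by $\omega(\tau_1)\omega(\tau_2)$ and integrate over $s<\tau_1<\sigma<\tau_2<t$.
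\end{proof}

A function $f$ is \emph{antiperiodic} if $f(\theta+\pi)=-f(\theta)$.
A continuous antiperiodic function has a unique antiperiodic primitive.
With a smooth, generic, antiperiodic curve $z$ in $V^*$, we associate the antiperiodic curves $\eta$ and $y$ given by
\begin{equation}
\label{orbit}
\eta=\frac{z}{\|z\|_*},\quad y'=-\frac{j_*(z)}{\|z\|_*^2},\quad\text{so that}\quad\eta'=-(z\wedge z')(y',\cdot).
\end{equation}
Thus \cref{Lem:local}(a) applies to $\eta$ and $y$ with $R'=z\wedge z''$.

\subsection{An expansive motion}
We start from a planar curve $z_0=\varphi_1\cos\theta+\varphi_2\sin\theta$ with $[\varphi_1,\varphi_2]\in\mathcal O$.
Put $v=j_*(z_0)$ and $N=\|z_0\|_*$, and let $U$ be the span of the values of $v$.
We can arrange that $\dim U\geq3$, as follows.

In the $\ell_p$ case, the coordinates of $N^{q-1}v$ are $|l_i|^{q-2}l_i$ for four pairwise nonproportional linear forms $l_i$ in $(\cos\theta,\sin\theta)$.
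These functions are linearly independent.
If $q$ is not an even integer, this is because they fail to be $C^\infty$ at different points.
If $q\geq4$ is even, it follows from the Vandermonde determinant.
Thus $U=V$.

In the $C^\infty$ case, suppose that $\dim U\leq2$.
For $\xi$ in the plane of $z_0$ and $\varphi\in U^\perp$, we have $\|\xi+\varphi\|_*\geq(\xi+\varphi,j_*(\xi))=\|\xi\|_*$.
So this plane is the range of a projection of norm one.
By Kakutani's theorem~\cite{Kakutani}, a normed space of dimension at least three in which every plane has this property is Euclidean.
Hence we can choose the plane so that $\dim U\geq3$.

If $U=V$, let $\varphi_3$ be any vector outside the plane.
If $\dim U=3$, let $\varphi_4$ span $U^\perp$.
Then $\varphi_4$ lies outside the plane, so $H(\varphi_1)\varphi_4\neq0$, and we choose $\varphi_3$ such that $\varphi_1,\dots,\varphi_4$ is a basis and
\begin{equation}
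\label{transversal}
(\varphi_4,H(\varphi_1)\varphi_3)\neq0.
\end{equation}
In either case, $L=\operatorname{span}\{\varphi_1,\varphi_2,\varphi_3\}$ satisfies $L\cap U^\perp=\{0\}$.

Let $X$ be the antiperiodic primitive of $-v/N^2$, and set
\begin{equation*}
P=\big((\varphi_1,X),(\varphi_2,X)\big),\quad G=(\varphi_3,X),\quad\widehat X=(P,G).
\end{equation*}
Since $L\cap U^\perp=\{0\}$, the curve $\widehat X$ lies in no plane of $\mathbb R^3$.
By~\eqref{orbit}, $z_0/N=P_2\varphi_1-P_1\varphi_2$, so $P$ is a closed strictly convex curve.
The curve $X$ is $C^\infty$ outside a set $\Sigma$, which is empty in the $C^\infty$ case and consists of the zeros of the coordinates of $z_0$ in the $\ell_p$ case.
Outside $\Sigma$,
\begin{equation}
\label{curvature}
\det(P',P'')=N^{-3}\|v'\|(z_0',T)>0,\quad\text{where }T=T[z_0,z_0'].
\end{equation}

The next lemma is an infinitesimal relative of Sallee's stretching theorem~\cite{Sallee}.
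Its proof linearizes the unrolling of a cone over a space curve, a device used for example in~\cite{CKS}, and averages over the position of the apex.

\begin{lemma}
\label{Lem:expansive}
There is an antiperiodic curve $W=w_1\varphi_1+w_2\varphi_2-G\varphi_3$, smooth outside $\Sigma$ and with absolutely continuous derivative, such that
\begin{equation*}
(W',X')=0,\quad\|W''\|_*\leq C\|v'\|,\quad(W'',X'')\leq-c\|v'\|^2
\end{equation*}
outside $\Sigma$, and $(\Delta W,\Delta X)>0$ whenever $0<t-s<2\pi$.
\end{lemma}
\begin{proof}
\emph{Step 1: One cone.}
Fix $a\notin\Sigma$, and put $P_a=P-P(a)$ and $G_a=G-G(a)$.
On $(a,a+2\pi)$, strict convexity gives $\det(P_a,P')\neq0$, so we can define $k(\theta)\in\mathbb R^2$ by
\begin{equation*}
k\cdot P_a=G_a,\quad k\cdot P'=G'.
\end{equation*}
With $\widetilde P=P_a/(\theta-a)$ and $\widetilde G=G_a/(\theta-a)$, this system is equivalent to $k\cdot\widetilde P=\widetilde G$, $k\cdot\widetilde P'=\widetilde G'$.
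By~\eqref{curvature}, the latter is nonsingular at $\theta=a$.
Hence $k$ extends to $\theta=a$, smoothly in $(a,\theta)$, and likewise to $\theta=a+2\pi$.
Differentiating the system gives
\begin{equation}
\label{cone}
k'\cdot P_a=0,\quad k'\cdot P'=\frac{\det(\widehat X-\widehat X(a),\widehat X',\widehat X'')}{\det(P_a,P')}.
\end{equation}

Let $S$ be the rotation by $\pi/2$.
By~\eqref{cone}, there is a scalar function $\vartheta$ with $\vartheta(a)=0$ and $\vartheta'SP_a=-G_ak'$, and it too is smooth at both ends.
The matrix $Q=kk^t+\vartheta S$ satisfies $Q'P_a=0$.
The curve $w^a=QP_a$ vanishes at both ends, and we extend it periodically.
It satisfies $(w^a)'=QP'$, and hence $(w^a)'\cdot P'=(G')^2$.

Let $a<s<t<a+2\pi$.
For $0\leq\tau\leq1$, the point $p(\tau)=P_a(s)+\tau\Delta P$ is a positive multiple of $P_a(\theta(\tau))$, where $\theta(\cdot)$ is a $C^1$ diffeomorphism onto $[s,t]$.
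We differentiate $k(\theta(\tau))\cdot p(\tau)$ and $Q(\theta(\tau))p(\tau)$, using $k'\cdot p=0$ and $Q'p=0$.
With $\psi(\tau)=k(\theta(\tau))\cdot\Delta P$, this gives
\begin{equation*}
M_a(s,t):=\Delta w^a\cdot\Delta P-(\Delta G)^2=\int_0^1\psi^2-\Big(\int_0^1\psi\Big)^2\geq0.
\end{equation*}
If equality holds, then $k'$ is perpendicular to the independent vectors $\Delta P$ and $P_a$, so $k$ is constant on $[s,t]$.
In that case the arc $\widehat X([s,t])$ lies in a plane through $\widehat X(a)$.
Moreover, for $s\notin\Sigma$,
\begin{equation}
\label{quartic}
\lim_{t\downarrow s}\frac{M_a(s,t)}{(t-s)^4}=\frac{(k'\cdot P')^2(s)}{12}.
\end{equation}

\emph{Step 2: Averaging.}
Choose a smooth $\pi$-periodic probability density $\varrho$ on $[0,2\pi]$, supported outside $\Sigma$, such that the \emph{apexes} $\widehat X(a)$ with $\varrho(a)>0$ are not coplanar.
Define $W$ by $(w_1,w_2)=w=\int_0^{2\pi}\varrho(a)w^a\,da$.
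It is antiperiodic, since $w^{a+\pi}(\theta+\pi)=-w^a(\theta)$, and $(W',X')=0$.
We have
\begin{equation*}
w'(\theta)=\Big(\int_{\theta-2\pi}^\theta\varrho(a)Q(a,\theta)\,da\Big)P'(\theta).
\end{equation*}
For $a$ near the support of $\varrho$, the function $\partial_\theta Q$ and its derivatives in $a$ are smooth for $\theta\notin\Sigma$, and are bounded by multiples of the integrable function $\|v'(\theta)\|$.
This gives the asserted regularity of $W$ and the bound on $W''$.

Next, $(\Delta W,\Delta X)=\int\varrho(a)M_a(s,t)\,da\geq0$.
Suppose that it vanishes for some $0<t-s<2\pi$.
The points $\widehat X(s)$ and $\widehat X(t)$ divide the curve into two arcs, and every apex inside one arc is coplanar with the other arc.
Some arc has an apex inside it, so the other arc spans a plane.
This plane contains all apexes, a contradiction.

Finally, $(W',X')=0$ implies that $(\Delta W,\Delta X)/(t-s)^4\to-(W'',X'')(s)/12$ as $t\downarrow s\notin\Sigma$.
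By Fatou's lemma, \eqref{quartic}, and~\eqref{cone},
\begin{equation*}
-(W'',X'')\geq c\|v'\|^2\int_0^{2\pi}\varrho(a)\det(\widehat X-\widehat X(a),\widehat v,\widehat T)^2\,da,
\end{equation*}
where hats denote the three pairings with $\varphi_1,\varphi_2,\varphi_3$.
The vectors $\widehat v$ and $\widehat T$ are independent, because $(z_0\wedge z_0')(v,T)>0$.
The last integral is therefore a continuous and positive periodic function of $\theta$, and so it is bounded below.
\end{proof}

\subsection{Perturbation of the planar orbit}
We now realize $W$ as the first variation of a family of orbits.

\begin{proposition}
\label{Prop:orbit}
There is a smooth, generic, antiperiodic curve $z$ in $L$ such that, with $\eta$ and $y$ as in~\eqref{orbit}, the following hold:
\begin{enumerate}[(a)]
\item The triples $[\eta,\eta',z\wedge z'']$ are positive.
\item $(\Delta\eta,\Delta y)>0$ whenever $0<t-s<2\pi$.
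\item The values of $j_*(z)$ span $V$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider $z=z_0+\delta(h\varphi_3+\mu z_0)$, where $h$ is antiperiodic and $\mu$ is $\pi$-periodic.
The coefficient of $\delta$ in $z\wedge z'$ and its derivative are
\begin{align*}
R&=h\,\varphi_3\wedge z_0'+h'z_0\wedge\varphi_3+2\mu\,z_0\wedge z_0',\\
R'&=(h''+h)\,z_0\wedge\varphi_3+2\mu'z_0\wedge z_0'.
\end{align*}
The $\varphi_3$-component of $-R(X',\cdot)$ is $(h/N)'$.
Take $h=-NG$, and let $W$ be as in \cref{Lem:expansive}.
For $\mu=0$, the vector $W'+R(X',\cdot)$ lies in the plane of $z_0$ and annihilates $v$, so it is a multiple of $(z_0/N)'$.
By~\eqref{orbit}, there is thus a unique $\mu$ for which $W'=-R(X',\cdot)$.
The functions $h'$ and $\mu$ are absolutely continuous.
Since $(W'',X'')=-R'(X',X'')=-N^{-4}\|v'\|R'(v,T)$, \cref{Lem:expansive} gives
\begin{equation}
\label{cone_condition}
|h''+h|+|\mu'|\leq C\|v'\|,\quad R'(v,T)\geq c\|v'\|.
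\end{equation}

Convolve $h$ and $\mu$ with a narrow nonnegative mollifier, and redefine $R$ and the antiperiodic curve $W$ accordingly.
Since $z_0$, $z_0'$, $v$, and $T$ are uniformly continuous, \eqref{cone_condition} persists with $c/2$ in place of $c$ and with the mollification $m$ of $\|v'\|$ in place of $\|v'\|$.
The triples $[z_0,z_0',R'/m]$ thus lie in a compact set of positive triples that does not depend on the mollifier.
By \cref{Lem:local}, $(\Delta W,\Delta X)>0$ for $0<t-s\leq d_0$, with $d_0$ independent of the mollifier.
For $d_0\leq t-s\leq2\pi-d_0$, the same holds for a sufficiently narrow mollifier, because $W$ changes uniformly little.
The remaining pairs are covered by periodicity.

We now have smooth $h$ and $\mu$ with $R'(v,T)>0$ and $(\Delta W,\Delta X)>0$.
By the same argument, both properties survive $C^2$-small changes of $h$.
If $\dim U=3$, we make such a change to ensure that
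\begin{equation}
\label{independent}
h\cdot(\varphi_4,H(z_0)\varphi_3)\notin\operatorname{span}\{(\varphi_i,v):1\leq i\leq3\}.
\end{equation}
This is possible because, by~\eqref{transversal}, these products fill an infinite-dimensional space as $h$ varies.

Let $\delta\downarrow0$.
Then $\delta^{-1}z\wedge z''\to R'$ and $y\to X$ uniformly.
Since $T[\eta,\eta']=T[z,z']$, this gives (a) for small $\delta$.
By \cref{Lem:local}, it also gives (b) for $t-s$ below a threshold independent of $\delta$.
Moreover, $\delta^{-1}(\Delta\eta,\Delta y)\to(\Delta W,\Delta X)$ uniformly by \cref{Lem:local}(a), which gives the rest of (b).

If $U=V$, then (c) holds by continuity.
If $\dim U=3$, the functions $(\varphi_i,j_*(z))$, $1\leq i\leq3$, and $\delta^{-1}(\varphi_4,j_*(z))$ converge uniformly to the four functions in~\eqref{independent}.
These are linearly independent, which proves (c).
\end{proof}

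\section{Divergence in dimension at least four}
\label{Sec:Divergence}
In this section, we change the speed along the periodic orbit so that it drifts in the fourth direction, and we let its period grow slowly, as in the method of averaging.
The growth makes the discretization error negligible.
It also costs some monotonicity, which we recover by slowly increasing the component of the residual along the drift.

Under the assumptions of \cref{Sec:Orbits}, and with $\beta$ from \cref{Lem:regularity}, fix $\alpha\in(0,1)$ and $\delta>0$ such that
\begin{equation}
\label{exponents}
3\delta<1-\alpha,\quad1+\delta<\alpha(1+\beta).
\end{equation}
For $0<s<t$, put $g(s,t)=(s^{-\delta}-t^{-\delta})(t-s)$.
Then
\begin{equation}
\label{gap}
g(s,t)\geq cs^{-1-\delta}(t-s)^2\ \text{ if }t\leq2s,\qquad g(s,t)\geq ct^{1-\delta}\ \text{ if }t\geq2s.
\end{equation}

\begin{proposition}
\label{Prop:trajectory}
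Suppose that $\dim V=4$ and that the norm is regular and not Euclidean.
For every large $t_0$, there are $C^1$ curves $x\colon[t_0,\infty)\to V$ and $\xi\colon[t_0,\infty)\to V^*$ with $\dot x=-\|\dot x\|j_*(\xi)$ and $\|x(t_0)\|\leq t_0$ such that
\begin{gather*}
c\leq\|\dot x\|\leq C,\quad1\leq\|\xi\|_*\leq2,\quad\|\dot\xi(t)\|_*\leq Ct^{-\alpha},\\
(\xi(t),x(t))\geq ct,\quad(\Delta\xi,\Delta x)\geq c\,g(s,t).
\end{gather*}
The constants are independent of $t_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: Drifting orbits.}
Let $z$ be as in \cref{Prop:orbit}.
Choose unit vectors $e\in V$ and $e^*\in V^*$ with $L=e^\perp$ and $(e^*,e)=1$.
For $0\leq\zeta\leq1/2$, define $N(\theta,\zeta)>0$ by requiring that
\begin{equation*}
\eta(\theta,\zeta)=\frac{z(\theta)}{N(\theta,\zeta)}+\zeta e^*
\end{equation*}
have norm one.
Then $(\eta,e)=\zeta$ and $(z,j_*(\eta))\geq N/2$, so $N$ is $C^1$ by the implicit function theorem.
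Put $\Phi=j_*(\eta)/\big(N\cdot(z,j_*(\eta))\big)$.
Along any $C^1$ path $(\theta(t),\zeta(t))$,
\begin{equation}
\label{eta_dot}
\dot\eta=\big(z\wedge(\dot\theta z'+N\dot\zeta e^*)\big)(\Phi,\cdot),
\end{equation}
because both sides annihilate $j_*(\eta)$ and their difference is a multiple of $z$.

The function $\Phi(\cdot,0)=-y'$ has mean zero, and its values span $V$.
Choose smooth $2\pi$-periodic functions $\mu_1,\dots,\mu_4$ such that the vectors $\int_0^{2\pi}\mu_i\Phi(\cdot,0)$ form a basis.
For small $b>0$ and $0\leq\zeta\leq b$, a linear system then determines $\omega=1+\sum_ic_i(\zeta)\mu_i(\theta)$ such that
\begin{equation*}
-\omega\Phi=be+\partial_\theta Y
\end{equation*}
for a function $Y(\theta,\zeta)$ that is $2\pi$-periodic in $\theta$.
By \cref{Lem:regularity}(b), the coefficients $c_i$ are Lipschitz continuous in $\zeta$ and of size $O(b)$.

For fixed $\zeta$, \eqref{eta_dot} shows that \cref{Lem:local}(a) applies to $\eta$ and $b\theta e+Y$ with $R=\omega^{-1}z\wedge z'$.
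As $b\to0$, the triples $[\eta,\partial_\theta\eta,\partial_\theta R]$ converge uniformly to those of \cref{Prop:orbit}(a).
So there is $d_0>0$ such that, for all small $b$, the hypothesis of \cref{Lem:local}(b) holds with $\kappa/2$ in place of $\kappa$ on $\theta$-intervals of length $d_0$.
For more distant pairs, we use \cref{Prop:orbit}(b) and continuity.
We obtain, for all $\theta$, $\theta'$, and $0\leq\zeta\leq b$,
\begin{equation}
\label{frozen}
\big(\eta(\theta',\zeta)-\eta(\theta,\zeta),Y(\theta',\zeta)-Y(\theta,\zeta)\big)\geq c\operatorname{dist}(\theta'-\theta,2\pi\mathbb Z)^4.
\end{equation}
We fix $d_0$ and $b$ so small that, in addition, $\eta$ varies by at most $1/2$ when $\theta$ varies by at most $d_0$ and $\zeta$ varies in $[0,b]$.

\emph{Step 2: Slow modulation.}
For $t\geq t_0$, set
\begin{equation*}
\theta(t)=\frac{t^{1-\alpha}}{1-\alpha},\quad\zeta(t)=b-t^{-\delta},\quad\dot x=-(\omega\Phi)(\theta(t),\zeta(t)),\quad x(t_0)=bt_0e,
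\end{equation*}
and write $\eta(t)=\eta(\theta(t),\zeta(t))$.
We claim that, for large $t_0$,
\begin{equation}
\label{modulated}
(\Delta\eta,\Delta x)\geq0\ \text{ if }\Delta\theta\leq d_0,\qquad(\Delta\eta,\Delta x)\geq\frac b2g(s,t)\ \text{ if }\Delta\theta\geq d_0.
\end{equation}

For the first inequality, we use $\theta$ as the parameter.
By~\eqref{eta_dot}, \cref{Lem:local}(a) applies with
\begin{equation*}
\widetilde R=t^{-\alpha}\omega^{-1}z\wedge(z'+\delta t^{\alpha-1-\delta}Ne^*).
\end{equation*}
Here $t^\alpha\,d\widetilde R/d\theta=\partial_\theta R+O(t^{\alpha-1})$ almost everywhere, and $d\eta/d\theta=\partial_\theta\eta+O(t^{\alpha-1})$.
Hence \cref{Lem:local}(b) applies for large $t_0$ and gives the inequality.

Next, let $\Delta\theta\geq d_0$ and $t\leq2s$.
Then $\tau=(t-s)/s$ satisfies $d_0s^{\alpha-1}\leq\tau\leq1$.
We have
\begin{equation*}
\Delta x-b(t-s)e=\int_{\theta(s)}^{\theta(t)}t(\theta)^\alpha\,\partial_\theta Y\big(\theta,\zeta(t(\theta))\big)\,d\theta,
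\end{equation*}
where $t(\theta)$ is the inverse of $\theta(t)$.
Split the range into an initial partial period followed by full periods, which gives $O(s^{1-\alpha}\tau)$ pieces.
On each piece, $t(\theta)^\alpha$ varies by $O(s^{2\alpha-1})$ and $\zeta$ by $O(s^{\alpha-1})$.
By \cref{Lem:regularity}(b), freezing both at the left endpoint changes the integral over the piece by $O(s^{2\alpha-1})$.
The frozen integrals over full periods vanish, so
\begin{equation}
\label{averaging}
\Delta x=b(t-s)e+s^\alpha\big(Y(\theta(t),\zeta(s))-Y(\theta(s),\zeta(s))+O(\tau)\big).
\end{equation}
Also, $\Delta\eta=\eta(\theta(t),\zeta(s))-\eta(\theta(s),\zeta(s))+O(\tau)$ and $(\Delta\eta,e)=s^{-\delta}-t^{-\delta}$.
With $d=\operatorname{dist}(\Delta\theta,2\pi\mathbb Z)$, \eqref{frozen} and Young's inequality yield
\begin{equation*}
(\Delta\eta,\Delta x)\geq b\,g(s,t)+s^\alpha(cd^4-Cd\tau-C\tau^2)\geq b\,g(s,t)-Cs^\alpha\tau^{4/3}.
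\end{equation*}
By~\eqref{gap},
\begin{equation*}
\frac{s^\alpha\tau^{4/3}}{g(s,t)}\leq Cs^{\alpha-1+\delta}\tau^{-2/3}\leq Cs^{\delta-(1-\alpha)/3},
\end{equation*}
which tends to zero by~\eqref{exponents}.
This proves~\eqref{modulated} for $t\leq2s$.

Summing~\eqref{averaging} over dyadic intervals gives
\begin{equation}
\label{drift}
x(t)=bte+O(t^\alpha),
\end{equation}
since a last interval with $\Delta\theta<d_0$ has length $O(t^\alpha)$.
For $t\geq2s$, we therefore have $(\Delta\eta,\Delta x)=b\,g(s,t)+O(t^\alpha)$.
As $\alpha<1-\delta$, \eqref{modulated} follows from~\eqref{gap}.

\emph{Step 3: Strictness.}
Set $\xi(t)=(1+at^{-\delta})\eta(t)$ with a small $a>0$.
Then
\begin{equation*}
(\Delta\xi,\Delta x)=(1+at^{-\delta})(\Delta\eta,\Delta x)-a(s^{-\delta}-t^{-\delta})(\eta(s),\Delta x).
\end{equation*}
If $\Delta\theta\leq d_0$, then $(\eta(s),j_*(\eta))\geq1/2$ on $[s,t]$.
Hence $(\eta(s),\Delta x)\leq-c(t-s)$, and the right-hand side is at least $ca\,g(s,t)$.
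If $\Delta\theta\geq d_0$, it is at least $(b/2-Ca)g(s,t)$.
This proves the last estimate of the proposition.
The bound on $(\xi,x)$ follows from~\eqref{drift} and $(\eta,e)=\zeta\geq b/2$, and the remaining bounds are immediate.
\end{proof}

\begin{theorem}
\label{Thm:divergence}
Suppose that $\dim V\geq4$ and that the norm is regular and not Euclidean.
Let $r>1$ and $\epsilon>0$, and identify $V^*$ with $V$ by an arbitrary inner product, with norm $|\cdot|$.
Then there are a maximally monotone map $A\colon V\to V^*$ and a point $u^{(0)}$ such that the following hold:
\begin{enumerate}[(a)]
\item $(Av-Aw,v-w)\geq|Av-Aw|^2$ for all $v,w\in V$.
\item $Av=v$ near the origin, and $A^{-1}(0)=\{0\}$.
\item The iterates of~\eqref{PPM} satisfy $\|Au^{(n)}\|_*\geq\epsilon$ and $\|u^{(n)}\|\geq cn$ for all $n\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $\dim V=4$, and take $x$ and $\xi$ from \cref{Prop:trajectory}.
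By the intermediate value theorem, there are $t_0<t_1<\cdots$ with
\begin{equation*}
\int_{t_{n-1}}^{t_n}\|\dot x\|\,dt=\|\xi(t_n)\|_*^{r^*-1},\quad c\leq t_n-t_{n-1}\leq C.
\end{equation*}
Put $\xi^{(n)}=\xi(t_n)$ and $u^{(0)}=x(t_0)$, and define $u^{(n)}$ by the recursion in~\eqref{residual}.
The errors $e_n=u^{(n)}-x(t_n)$ satisfy
\begin{equation*}
\|e_n-e_{n-1}\|\leq\int_{t_{n-1}}^{t_n}\|\dot x\|\,\|j_*(\xi(t))-j_*(\xi(t_n))\|\,dt\leq Ct_n^{-\alpha\beta}.
\end{equation*}
For $s=t_m<t=t_n$, it follows that
\begin{equation*}
|(\Delta\xi,e_n-e_m)|+\epsilon|\Delta\xi|^2\leq
\begin{cases}
Cs^{-\alpha(1+\beta)}(t-s)^2&\text{if }t\leq2s,\\
Ct^{1-\alpha\beta}&\text{if }t\geq2s.
\end{cases}
\end{equation*}
By~\eqref{exponents} and~\eqref{gap}, the right-hand side is $o(g(s,t))$, uniformly as $t_0\to\infty$.
Hence, for large $t_0$ and all $m,n\geq1$,
\begin{equation}
\label{data}
\begin{gathered}
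(\xi^{(n)}-\xi^{(m)},u^{(n)}-u^{(m)})\geq\epsilon|\xi^{(n)}-\xi^{(m)}|^2,\\
(\xi^{(n)},u^{(n)})\geq ct_n,\quad\|u^{(n)}\|\leq Ct_n,
\end{gathered}
\end{equation}
with constants independent of $t_0$.

If $\dim V>4$, choose a four-dimensional subspace $F\subset V^*$ on which the parallelogram law fails.
In the $\ell_p$ case, take a coordinate subspace.
The quotient $V/F^\perp$ has dual $F$, so its norm is regular and not Euclidean.
Its map $j_*$ is that of $V$ followed by the quotient map.
We construct $\xi^{(n)}\in F$ for this quotient, lift the initial point to $V$ with the same norm, and define $u^{(n)}\in V$ by the recursion in~\eqref{residual}.
The pairings are unchanged, so \eqref{data} holds in $V$.

Now define $Au^{(n)}=\epsilon\xi^{(n)}$ for $n\geq1$, and $Av=v$ for $|v|\leq\kappa$.
For such $v$, \eqref{data} gives
\begin{equation*}
(\epsilon\xi^{(n)}-v,u^{(n)}-v)-|\epsilon\xi^{(n)}-v|^2\geq(c\epsilon-C\kappa)t_n-C>0,
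\end{equation*}
provided that $\kappa$ is small and $t_0$ is large.
Thus $A$ is well defined and satisfies (a) on its domain, which means that $2A-I$ is $1$-Lipschitz for $|\cdot|$.
By Kirszbraun's theorem~\cite{Kirszbraun}, $2A-I$ has a $1$-Lipschitz extension to $V$.
The extended map $A$ satisfies (a), and it is maximally monotone because it is monotone and continuous.
Its zero set is convex and meets the ball $|v|\leq\kappa$ only at the origin, which proves (b).
Finally, \eqref{residual} holds, so $u^{(n)}$ is the sequence generated by~\eqref{PPM}.
Claim (c) follows from $1\leq\|\xi^{(n)}\|_*\leq2$ and~\eqref{data}.
\end{proof}

Together, the two theorems give the classification.

\begin{corollary}
\label{Cor:classification}
Suppose that the norm is regular, and fix $r>1$ and $\epsilon>0$.
The following are equivalent:
\begin{enumerate}[(a)]
\item Whenever \eqref{model} has a unique solution, \eqref{PPM} converges to it from every initial point.
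\item Whenever \eqref{model} has a unique solution, every sequence generated by~\eqref{PPM} is bounded.
\item $\dim V\leq3$ or the norm is Euclidean.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by \cref{Thm:divergence}.
If $\dim V\leq3$, then (a) follows from \cref{Thm:convergence}.
For a Euclidean norm and a solution $u$, the inequality $(\xi^{(n)},u^{(n)}-u)\geq0$ gives $\|u^{(n)}-u\|\leq\|u^{(n-1)}-u\|$, and (a) follows from \cref{Lem:dichotomy}.
\end{proof}

\section{High-order augmented Lagrangian method}
\label{Sec:ALM}
We now regard $V$ as a space of multipliers.
Let $\mathcal U$ be a finite-dimensional space, $M\colon\mathcal U\rightrightarrows\mathcal U^*$ a maximally and strongly monotone operator, $B\colon\mathcal U\to V^*$ a linear map, and $g\in V^*$.
Consider the constrained problem
\begin{equation}
\label{KKT}
0\in Mu+B^t\lambda,\quad Bu=g.
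\end{equation}
With $M$ in place of the derivative of the objective, the high-order augmented Lagrangian method of~\cite{LeePark,OBLP} takes the form
\begin{equation}
\label{ALM}
0\in Mu^{(n+1)}+B^t\lambda^{(n+1)},\quad\lambda^{(n+1)}=\lambda^{(n)}+J_r^{-1}\big(\epsilon^{-1}(Bu^{(n+1)}-g)\big).
\end{equation}

\begin{corollary}
\label{Cor:ALM}
Suppose that the norm on $V$ is regular, and fix $r>1$ and $\epsilon>0$.
The method~\eqref{ALM} converges from every $\lambda^{(0)}$, for every problem~\eqref{KKT} with a unique solution $(u,\lambda)$, if and only if $\dim V\leq3$ or the norm is Euclidean.
In all other cases, there are such a problem and an initial multiplier for which $\|Bu^{(n)}-g\|_*\geq\epsilon$ for all $n\geq1$.
\end{corollary}
\begin{proof}
The inverse $M^{-1}$ is everywhere defined and Lipschitz continuous, so $A\lambda=g-BM^{-1}(-B^t\lambda)$ is maximally monotone.
Its zeros are the multipliers of~\eqref{KKT}.
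In~\eqref{ALM}, we have $u^{(n)}=M^{-1}(-B^t\lambda^{(n)})$ and $Bu^{(n)}-g=-A\lambda^{(n)}$ for $n\geq1$, so the multipliers follow~\eqref{PPM}.
Sufficiency now follows from \cref{Cor:classification}.

Conversely, take $A$ from \cref{Thm:divergence}, and set $\mathcal U=V^*$, $B=I$, $g=0$, and $Mu=-A^{-1}(-u)$.
This operator is strongly monotone by part (a) of that theorem, $(0,0)$ is the only solution by part (b), and part (c) gives the residual bound.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
We have shown that, among regular norms, the high-order proximal point method solves all uniquely solvable monotone inclusions exactly when the dimension is at most three or the norm is Euclidean.
In the remaining cases, no choice of the order or the penalty parameter restores convergence for all operators.
An assumption on the operator away from the solution, such as the uniform monotonicity in~\cite{LeePark}, is then necessary.

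Two questions remain open.
First, \cref{Thm:convergence} needs only a smooth and strictly convex norm, whereas our proof of \cref{Thm:divergence} uses regularity, and we do not know whether it can be dropped.
Second, when the solution is not unique, \cref{Thm:convergence} controls only the distance to a bounded solution set.
We have not determined whether, in dimension three, the whole sequence converges for an arbitrary nonempty solution set.

\end{document}
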